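# The Sparsity Barrier: How Far a Local Bottleneck Can Be Annealed

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparling learns spatial concepts, called *motifs*, by gradually lowering the density of a local bottleneck. Its identifiability guarantee concerns models that reach the true density $\delta^*$. We show that this density can be out of reach even after the end-to-end task has been solved. For windows of radius $r$ in $l$ dimensions, we construct domains with two kinds of motif that satisfy every assumption of the guarantee and have a sharp barrier at density $\frac12(2r+1)^l\delta^*$. A known model just above the barrier makes no errors, while efficiently learned models just below it are almost always wrong. With one kind of motif, the barrier for detection is $\Theta(\log^{l-1}r)\,\delta^*$. We prove this lower bound and match it with an algorithm that turns any sufficiently accurate black-box predictor into a sparse local detector. The lower bounds are unconditional for sample-bounded learners, and hold for polynomial-time learners with an efficiently computable ground truth if pseudorandom functions exist.

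## 1 Introduction

Concept bottleneck models make predictions through an intermediate layer that a person can read (Koh et al., 2020). They are most useful when this layer can be learned without annotations, and that requires a constraint that singles out the intended concepts.

Gupta, Bastani and Solar-Lezama (2026) propose extreme sparsity as the constraint. Their Motif Identifiability Theorem states that, under three assumptions, an accurate model with a local bottleneck of density exactly $\delta^*$ recovers the true motifs. Their algorithm, Sparling, approaches $\delta^*$ by annealing from a dense model. They offer no guarantee that it gets there.

Some end-to-end functions are hard to learn, but that tells us nothing about sparsity. We therefore give the learner a very favorable start: a local model that makes no errors and fires only near true motifs. All that remains is to remove duplicate activations, which Gupta et al. regard as easy in practice and leave out of their empirical metrics. How far can the density be lowered from there?

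Consider a one-dimensional example. A motif occupies $2r+1$ pixels and begins with a run of ink of random length. Its kind depends jointly on its first and last pixels. Only the window aligned with the motif sees both, and that window cannot check whether the ink continues to its left. So every window that begins on ink must answer as if it were aligned. Silence can stand for one of the two kinds, which leaves about $(2r+1)/2$ activations on a fully inked motif.

The general obstruction is that *part of a large motif can look exactly like the whole of a small one*. The existence of a sparse local ground truth does not remove this obstruction, because the ground truth may tell the two apart by a feature that cannot be learned.

**Contributions.** We make three contributions. First, we prove a sharp barrier for two kinds of motif, proportional to the volume of the window. For the $17\times17$ windows that Gupta et al. use on DigitCircle, it gives a domain with a known perfect model at density at most $145.5\,\delta^*$, where learned models at $143\,\delta^*$ have error above 99%. Second, we prove a barrier of order $\log^{l-1}r$ for one kind of motif. Third, we give a thinning algorithm that attains this order on every one-kind domain with an independent background and a sufficiently accurate predictor. All three results also quantify the benefit of a window wider than the motif.

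**Related work.** Gupta et al. (2026) and Bortolotti et al. (2025) study when an accurate bottleneck model must have the intended concepts. We study whether a model of the required sparsity can be found, and we use neither paper's theorems. Hosang et al. (2017) argue informally that a detector must process neighboring detections jointly to avoid duplicates. Sun et al. (2021) prove convergence to duplicate-free prediction in a linearly separable setting. We know of no earlier lower bound on the number of duplicates in terms of the receptive field. Appendix A credits the techniques we borrow.

## 2 Preliminaries

We follow the setting of Gupta et al. Sites form a box $I\subset\mathbb Z^l$, and there are $n$ kinds of motif. The ground truth maps an input $x$ to a motif pattern $m=g^*(x)\in\{0,1\}^{I\times[n]}$, and then to a label $y^*=h^*(m)$. A motif at $i$ has *patch* $p(i)=i+[-r,r]^l$ and *cell* $p_2(i)=i+[-2r,2r]^l$. The error of a predictor is $\mathcal E(\hat f)=P[\hat f(x)\ne y^*]$.

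We write $\mathbf 1$ for the all-ones vector and take logarithms in base 2. Constants in bounds involving $r$ depend only on $l$.

**Locality.** The class $\mathcal G_\rho$ consists of the models whose output $g(x)[j]\in\{0,1\}^n$ is a fixed function of the window $W_j=j+[-\rho,\rho]^l$. The class of Gupta et al. is $\mathcal G_r$. We allow $r\le\rho<2r$ and set
$$s=\rho-r,\qquad w=2s+1,\qquad L=\lfloor(2\rho+1)/w\rfloor=\lfloor 2r/w\rfloor+1 .$$
In the original setting, $\rho=r$ and $L=2r+1$.

The *reach* of a motif is the set of sites whose windows meet its patch. It has $Z=(2r+2\rho+1)^l$ elements and equals the cell when $\rho=r$. Reaches lie in $I$, and inputs are padded with background so that every window is full. An output is *clean* if it has an activation in every reach and none elsewhere.

**Sparsity.** Let $\#(g)$ be the expected number of activations of $g$, and let $\#^*$ be the expected number of motifs. The *overhead* of $g$ is its density relative to the true density,
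$$\kappa(g)=\#(g)/\#^*=\delta(g)/\delta^* .$$
The Motif Identifiability Theorem concerns $\kappa=1$. The motif error of Gupta et al. is at least $1-1/\kappa$ by its definition, so a large overhead forces motif error close to 1.

## 3 Sparsity Barrier Theorems

### 3.1 Theorem Statements

Bounded learners are defined in Section 3.2 and the assumptions in Section 3.3. Fix $l,r,\rho$ and $\gamma\in(0,1)$.

**Theorem 1 (two kinds).** *There is a family of domains with $n=2$ that satisfy the assumptions with $\alpha=1/4$, and for which the following hold.*

*(a) One fixed model $\hat h\circ\hat g$ with $\hat g\in\mathcal G_\rho$ has zero error, clean outputs, and $\kappa(\hat g)\le L^l/2+1$ on every domain in the family.*

*(b) No bounded learner finds $\hat g\in\mathcal G_\rho$ and $\hat h$ with*
$$\kappa(\hat g)\le(1-\gamma)L^l/2\qquad\text{and}\qquad\mathcal E(\hat h\circ\hat g)\le1-\gamma .$$

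When $\rho=r$, every model with clean outputs has $\kappa\le2|p_2|<2^{l+1}L^l$. No example with a clean starting model can therefore improve this barrier by more than a factor $2^{l+2}$.

**Theorem 2 (one kind).** *Let $L\ge3$ and $K_0=\lfloor\log(L-1)\rfloor$. There is a family of domains with $n=1$ that satisfy the assumptions with $\alpha=1/4$, and for which the following hold.*

*(a) One fixed model with $\hat g\in\mathcal G_\rho$ has negligible error and overhead at most $K_0^{l-1}$ plus a negligible term.*

*(b) No bounded learner finds $\hat g\in\mathcal G_\rho$ and $\hat h$ with*
$$\kappa(\hat g)\le \frac{K_0^{l-1}}{2^{l+4}\,l}\qquad\text{and}\qquad\mathcal E(\hat h\circ\hat g)\le1-\gamma .$$

**Theorem 3 (thinning).** *Take any domain with $n=1$ that satisfies the assumptions, and any predictor $\hat f$ with $\mathcal E(\hat f)\le\epsilon$. For some $Q=(2r)^{O(\log L)}$, Algorithm 1 uses $\lceil3/\alpha\rceil$ end-to-end examples and at most $Q$ background patches. It lists $\lceil3/\alpha\rceil|I|$ models in $\mathcal G_\rho$, each of which calls $\hat f$ at most $Q$ times per site. With probability at least $1/2$, one of them satisfies*
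$$\#(\hat g)\le O(\log^{l-1}L)\,\#^*+\frac{Q|I|\epsilon}{\alpha},\qquad P[\hat g(x)\text{ is not clean}]\le\frac{Q|I|\epsilon}{\alpha}.$$

The predictor $\hat f$ need not be local or sparse. Suppose a known head reads the label correctly from every clean output, as in the domains of Theorem 2. Then the second inequality bounds end-to-end error, and validation selects a model from the list. For such tasks, Theorems 2 and 3 show that the worst-case overhead, given a predictor of negligible error, is $\Theta(\log^{l-1}L)$. It is constant for sequences and logarithmic for images.

### 3.2 Bounded Learners

Our families are indexed by functions $F:\{0,1\}^\lambda\to\mathbb Z/2^\lambda\mathbb Z$, where $\lambda$ grows and $l,r,\rho,\gamma$ stay fixed. The learner knows everything except $F$, including $\delta^*$, $h^*$ and the model in part (a). Its examples may even be annotated with the true motif patterns. We call it *bounded* in either of two cases.

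- It uses at most $2^{\lambda/3}$ examples and unlimited time, and $F$ is uniformly random.
- It runs in time polynomial in $\lambda$ and outputs circuits, and $F$ is a pseudorandom function. In this case $g^*$ has polynomial-size circuits.

"No bounded learner finds" means that the success probability is negligible, that is, $\lambda^{-\omega(1)}$. The probability is over $F$, the examples and the learner's coins.

### 3.3 Assumptions

We use the three assumptions of Gupta et al., specialized to independent backgrounds.

**Non-Overlapping.** Distinct motifs have disjoint cells. When $\rho>r$, we also require disjoint reaches.

**Motif-Sufficiency.** Given $m$, the patches are independent, and the law of each depends only on its kind. All other pixels are i.i.d. from a fixed background law, independently of the patches.

**$\alpha$-Motif-Necessity.** A perturbation either deletes a motif of a given kind, or changes it to another given kind and moves it by a given vector in $[-4r,4r]^l$. For each perturbation, there is a measure $\psi$ of mass $\alpha$ on pairs $(m_1,m_2)$ that are related by it and have $h^*(m_1)\ne h^*(m_2)$. Both marginals of $\psi$ are bounded above by the law of $m$. This restates the flow condition of Gupta et al.

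### 3.4 Proof Sketch

For the lower bounds (Appendix B), we first show that an accurate model must often fire at a window that sees all the evidence in a small motif. A large motif reproduces the views of many different small motifs, so it collects all their activations. A watermark then supplies a local ground truth without helping the learner.

For Theorem 3 (Appendix C), each window looks for the evidence that is visible to the most sites, and leaves it to the middle one of those sites to fire. This gives $O(1)$ activations for each of $O(\log^lL)$ dyadic shapes. Randomizing the threshold for evidence saves the last logarithm.

## 4 Methods

Set $K=\lfloor\log L\rfloor$, $v_{\max}=(l+1)K+1$ and $M=Z^4v_{\max}$.

**Transplant Test.** An example $(x_0,y_0)$ and a site $i$ define a test $T$ on patches. It pastes its argument over $p(i)$ in $x_0$ and accepts if $\hat f$ returns $y_0$.

**Thinning Layer.** The layer stores a test $T$, an integer $u\in\{0,\dots,K\}$, and batches of background patches numbered $0,\dots,v_{\max}$.

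A *candidate* is a box of sites $R=\prod_t[a_t,b_t]$ with side lengths $\sigma_t\in[w,2\rho+1]$. Its *view* is the set of pixels that all its sites see,
$$A(R)=\bigcap_{j\in R}W_j=\prod_t[b_t-\rho,\;a_t+\rho].$$
The view has sides at most $2r+1$, so it fits inside a patch. The *midpoint* of $R$ has coordinates $a_t+\lfloor\sigma_t/2\rfloor$. Its *class* is the vector $k\in\{0,\dots,K\}^l$ with $k_t=\lfloor\log(\sigma_t/w)\rfloor$. We write $|k|=\sum_tk_t$.

A stored patch *completes* $R$ if pasting $x[A(R)]$ at some position inside it gives a patch that $T$ accepts. The candidate *passes level $v$* if some patch in batches $0,\dots,v$ completes it. It is *$u$-valid* if it passes level $u+|k|$. Larger candidates thus need weaker evidence.

Order the candidates by decreasing $|k|$, breaking ties lexicographically by side lengths and then by position. A candidate *wins* if it is the first $u$-valid candidate that contains its own midpoint. The layer fires at the midpoints of winners.

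Every candidate containing $j$ has its view inside $W_j$, and the order is translation invariant. Hence the layer belongs to $\mathcal G_\rho$.

> **Algorithm 1** Thin$(\hat f,\alpha)$
>
> 1. For $v=0,\dots,v_{\max}$, fill batch $v$ with $M^v$ independent background patches.
> 2. Draw $u$ uniformly from $\{0,\dots,K\}$.
> 3. Draw $\lceil3/\alpha\rceil$ examples. For each example and each $i\in I$, output the thinning layer built on the corresponding transplant test.

## 5 Domains

**Layout.** An input has $N$ disjoint slots. Each slot is independently empty or holds one motif of a kind in $[n]$, with all $n+1$ cases equally likely. The motif's location is uniform in a cube of side $16lr$, and the slot contains every pixel within distance $r+2\rho$ of that cube. The label, in $\{0,\dots,n\}^N$, lists the contents of the slots.

**Watermark.** Along with the data described below, every pixel carries a tag $(z,\tau)\in\{0,1\}^\lambda\times\mathbb Z/2^\lambda\mathbb Z$. In the *plain domain*, tags are independent uniform noise.

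In the domain $\mathcal D_F$, each $z$ is still uniform. The difference $\tau-F(z)$ equals $c$ at the center of a motif of kind $c$. At every other pixel it is independently uniform on the residues outside $[n]$. The ground truth is $g^*(x)[i,c]=1$ exactly when $\tau-F(z)=c$ at pixel $i$.

We now describe the patches, placing the motif at the origin.

**InkPointer domain (Theorem 1).** Let $B=2Z+2\lceil\log(8/\gamma)\rceil$. Every pixel has an ink bit and an independent uniform string $\xi\in\{0,1\}^{B+1}$. The background has no ink.

A motif of *shape* $\sigma\in[L]^l$ has ink at the pixels $-r\mathbf 1+wv$ with $0\le v_t<\sigma_t$. With probability $\pi=1-\gamma/4$ the motif is *large* and has shape $L\mathbf 1$. Otherwise it is *small* and has a uniformly random shape.

Its kind is $1+\chi(\xi,\xi')$, where $\xi,\xi'$ are the strings at the corners $-r\mathbf 1$ and $r\mathbf 1$, and
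$$\chi(\xi,\xi')=\xi_0+\xi_1\xi_1'+\dots+\xi_B\xi_B'\pmod 2 .$$
This is a fair bit, independent of shape and location, as the layout requires.

**Staircase domain (Theorem 2).** Let $\mathcal K$ be a largest subset of $[K_0]^l$ on which the coordinate sum is constant. Then $K_0^{l-1}/l\le|\mathcal K|\le K_0^{l-1}$. Every pixel has one independent uniform $\lambda$-bit string for each $k\in\mathcal K$.

To draw a motif, choose a uniform shift in $\{0,\dots,2^{K_0}-1\}^l$. For each $k\in\mathcal K$, apply this shift to the standard tiling of $\mathbb Z^l$ by boxes with sides $2^{k_t}$. Let $J_k$ be the tile containing $0$, with lowest corner $a^k$ and highest corner $b^k$.

To *plant link $k$*, copy the $k$th string of pixel $wb^k-r\mathbf 1$ to the $k$th string of pixel $wa^k+r\mathbf 1$. These are distinct pixels of the patch, since $w(2^{K_0}-1)<2r$. With probability $1/2$ the motif is *large* and has all the links. Otherwise it is *small* and has one uniformly chosen link.

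Finally, $I$ includes at least $NZ|\mathcal K|$ sites whose windows meet no slot.

## 6 Conclusion

The assumptions behind motif identifiability do not ensure that its density condition can be met, even from a perfect dense model. In the worst case, classification retains a constant fraction of all possible duplicates, while detection retains $\Theta(\log^{l-1}r)$ per motif. Both barriers shrink as the window gains a margin around the motif.

These are worst-case results. The domains have deep pixels and depend on $\rho$, and we claim no barrier for $\rho\ge2r$ or for the benchmarks of Gupta et al. We leave open whether $Q$ can be made polynomial in $r$, and whether a black-box construction like Theorem 3 exists for several kinds of motif.

## A Additional Related Work

**Hardness from restricted representations.** Pitt and Valiant (1988) showed that restricting the form of a hypothesis can make an easy learning problem hard. Hardness of learning from pseudorandom functions goes back to Goldreich et al. (1986). Our watermark pairs an easy feature with a cryptographically hidden one, as Bubeck et al. (2019) do for adversarial robustness.

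**Local algorithms.** Comparing identical local views is a standard method in distributed computing (Linial, 1992). Selecting positions by a locally computable priority is used in winnowing (Schleimer et al., 2003).

**Rectangles.** Lemma 6 is Lindsey's inner-product argument (see Chor and Goldreich, 1988). The boxes $J_k$ are a randomized form of Bohr's staircase. The same geometry underlies the $(l-1)$st power of the logarithm in the strong differentiation theorem of Jessen et al. (1935).

## B Proof of the Lower Bounds

### B.1 Lemmas

**Lemma 4.** *Every domain $\mathcal D_F$ in Section 5 satisfies the assumptions with $\alpha=1/4$.*

*Proof.* The model $g^*\in\mathcal G_r$ returns exactly the planted pattern. Non-Overlapping and Motif-Sufficiency hold by construction.

For necessity, perturb the first slot. Patterns with kind $c$ in that slot have mass $1/(n+1)$, and deletion carries this measure exactly to the measure of the patterns whose first slot is empty. A change of kind with a displacement is injective and preserves probability whenever both locations lie in the cube. Such patterns have mass at least $\frac13(1-\frac1{4l})^l\ge\frac14$. All these perturbations change the label. ∎

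**Lemma 5.** *Suppose that in the plain domain, for every $\lambda$, every $\hat g\in\mathcal G_\rho$ with overhead at most $\kappa_0$ has accuracy at most $a_0$ under every head. Fix $\kappa_1<\kappa_0$ and $a_1>a_0$. Then in $\mathcal D_F$, no bounded learner finds a model with overhead at most $\kappa_1$ and accuracy at least $a_1$.*

*Proof.* Run the learner, and measure its model on $\lambda$ further examples. Accept if the empirical overhead is below $(\kappa_0+\kappa_1)/2$ and the empirical accuracy is above $(a_0+a_1)/2$.

Since $|I|$ and $\#^*$ do not depend on $\lambda$, Hoeffding's inequality gives two facts. In the plain domain, we accept with probability $2^{-\Omega(\lambda)}$. In $\mathcal D_F$, a successful model is accepted with probability $1-2^{-\Omega(\lambda)}$.

Let $F$ be uniform, and suppose the experiment draws $q$ pixels in total. If their values of $z$ are distinct, their values of $\tau$ are independent, uniform, and independent of all other data. So the plain and watermarked experiments differ in total variation by at most $q^22^{-\lambda}$. This is negligible for $q=O(2^{\lambda/3})$.

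For a polynomial-time learner, the whole experiment runs in polynomial time with oracle access to $F$. Making $F$ pseudorandom therefore changes the acceptance probability negligibly. ∎

**Lemma 6.** *Let $\xi,\xi'$ be independent and uniform in $\{0,1\}^{B+1}$. Let $O=(O_1(\xi),O_2(\xi'))$ take at most $4^Z$ values. Every function of $O$ equals $\chi(\xi,\xi')$ with probability at most $\frac12+\frac\gamma{16}$.*

*Proof.* The matrix $(-1)^{\chi}$ is the tensor product of a Hadamard matrix of order $2^B$ and a $2\times2$ sign matrix. Its operator norm is at most $2^{B/2+1}$. Each level set $U$ of $O$ is a product set, so
$$\big|\mathbb E[1_U(-1)^\chi]\big|\le2^{-B/2}\sqrt{P(U)}.$$
By Cauchy–Schwarz, these quantities sum to at most $2^{Z-B/2}\le\gamma/8$. The best advantage over $1/2$ is half of their sum. ∎

### B.2 Main Proof of Theorem 1

**The known model.** Channel 1 fires at $j$ if pixel $j-r\mathbf 1$ is inked and the strings at $j-r\mathbf 1$ and $j+r\mathbf 1$ have $\chi=1$. This gives at most $L^l/2$ activations per motif in expectation.

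Channel 2 fires at $j$ if $j$ is inked and none of the $l$ pixels lying $w$ steps before it along an axis is inked. This rule is local because $w\le\rho$. It fires once per motif, at the corner $-r\mathbf 1$.

All activations lie in motif cells. The head finds each center from channel 2 and reads the kind from channel 1 at that center. This proves (a).

For (b), work in the plain domain. Take any $\hat g\in\mathcal G_\rho$ with $\kappa\le(1-\gamma/2)L^l/2$.

**Counting activations.** The sites whose windows contain both corners $\pm r\mathbf 1$ are exactly the $e\in[-s,s]^l$. Call them *readers*. Let $\phi(\sigma,e)$ be the probability that reader $e$ is active on a motif of shape $\sigma$. Let $\beta$ be the probability that some reader is active on a small motif. Then
$$\beta\le L^{-l}\sum_{\sigma,e}\phi(\sigma,e).$$

Now take a large motif and a site $wu+e$, where $u\in\{0,\dots,L-1\}^l$ and $e\in[-s,s]^l$. In coordinate $t$, its window starts between $wu_t-r-2s$ and $wu_t-r$, and ends at or beyond $r$. Since $2s<w$, it sees exactly the ink with $v\ge u$ coordinatewise.

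Relative to the site, this is the ink that reader $e$ sees on a motif of shape $L\mathbf 1-u$. Strings and tags are i.i.d. uniform in both windows, because we have not conditioned on the kind. So the site is active with probability $\phi(L\mathbf 1-u,e)$.

The sites $wu+e$ are distinct and lie in the reach. Summing over them gives $\kappa\ge\pi L^l\beta$, and therefore
$$\beta\le\frac{1-\gamma/2}{2(1-\gamma/4)}\le\frac12-\frac\gamma8 .$$

**Bounding accuracy.** Condition on everything except the two corner strings of each motif, and reveal this information to the head. Outputs outside the reaches are now fixed. The kind of each motif and the outputs in its reach depend only on its own two strings.

Let $\theta_q$ be the best conditional probability of guessing the kind in slot $q$ from the outputs in its reach, with $\theta_q=1$ for an empty slot. The pairs of strings are independent, so the conditional accuracy of any head is at most $\prod_q\theta_q$.

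Each site other than a reader sees at most one of the two strings, so Lemma 6 applies to the outputs of those sites. Unless a reader is active, a guess from the whole reach agrees with the guess obtained by setting all readers to zero. For an occupied slot, this gives
$$\theta_q\le\tfrac12+\tfrac\gamma{16}+P[\text{some reader is active}\mid\text{revealed information}].$$
A slot holds a small motif with probability $\frac23\cdot\frac\gamma4$. Hence
$$\mathbb E[1-\theta_q]\ge\frac\gamma6\Big(\frac12-\frac\gamma{16}-\beta\Big)\ge\frac{\gamma^2}{96}.$$

Each $\theta_q$ depends only on slot $q$, so these variables are independent. The accuracy is thus at most $e^{-N\gamma^2/96}$. Choose $N$ to make this at most $\gamma/2$. Lemma 5 now gives (b), and Lemma 4 verifies the assumptions. ∎

The argument counts only active sites. It extends to any fixed number of output bits per site by increasing $B$, so extra channels and finite-precision magnitudes do not avoid the lower bound.

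### B.3 Main Proof of Theorem 2

**The known model.** Fire at $j$ if, for some $k\in\mathcal K$, the $k$th strings agree at the pixels $j-r\mathbf 1$ and $j+r\mathbf 1-w(2^{k_t}-1)_t$. Link $k$ causes one such match, at $j=wb^k$. Every other match has probability $2^{-\lambda}$. The head reports the slots that contain an activation. This proves (a).

For (b), work in the plain domain. Take any $\hat g\in\mathcal G_\rho$ with $\kappa\le2^{-l-3}|\mathcal K|$.

**Counting activations.** Every site can be written uniquely as $wu+e$ with $u\in\mathbb Z^l$ and $e\in[-s,s]^l$. Say that it *reads* link $k$ if it sees both endpoints. This happens exactly when $u\in J_k$.

A window that reads no planted link has the background law. If it reads only link $k$, its law depends only on $k$, $e$ and $v=u-a^k$. Write $\phi(k,v,e)$ for its probability of firing. Let $\beta$ be the probability that, on a small motif, some site reading the link fires. Then
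$$\beta\le|\mathcal K|^{-1}\sum_{k,v,e}\phi(k,v,e).$$

Now take a large motif. Call $u\in J_k$ *opposite* if, in every coordinate, $u$ and $0$ lie in different halves of $J_k$. The position of $0$ within $J_k$ is uniform. So for fixed $k$ and $v$, the point $a^k+v$ is opposite with probability $2^{-l}$.

An opposite point lies in no other $J_{k'}$. Indeed, $k'_t<k_t$ for some $t$, and in that coordinate $J_{k'}$ lies in the half of $J_k$ that contains $0$. The corresponding sites therefore read only link $k$, and no site is counted for two values of $k$.

A large motif thus produces at least $2^{-l}\sum\phi(k,v,e)\ge2^{-l}|\mathcal K|\beta$ activations in expectation. It follows that $\kappa\ge2^{-l-1}|\mathcal K|\beta$, so $\beta\le1/4$.

Let $\phi_0$ be the probability of firing on a background window. The sites away from the slots give $NZ|\mathcal K|\phi_0\le\kappa N/2$, so $Z\phi_0\le1/32$.

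**Bounding accuracy.** Draw a complete background and a prospective motif for every slot. Then decide which slots are occupied by independent fair coins. Call a slot *blind* if its prospective reach contains no activation, whether or not the motif is inserted.

Given a small prospective motif, a slot is blind with probability at least $1-\beta-2Z\phi_0\ge1/2$. Hence slots are independently blind with probability at least $1/4$.

The output of $\hat g$ does not depend on the coins of blind slots, and each of these coins is a coordinate of the label. The accuracy is therefore at most
$$\mathbb E\big[2^{-\text{number of blind slots}}\big]\le(7/8)^N .$$
Choose $N$ to make this at most $\gamma/2$. Lemma 5 with $\kappa_1=2^{-l-4}|\mathcal K|$ gives (b), and Lemma 4 verifies the assumptions. ∎

## C Proof of the Thinning Theorem

### C.1 Lemmas

For a test $T$, let $\epsilon_1$ be its probability of rejecting a motif patch, and let $\epsilon_0$ be its probability of accepting a background patch.

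**Lemma 7.** *With probability at least $3/4$, some transplant test in Algorithm 1 has $\epsilon_0+\epsilon_1\le4\epsilon/\alpha$.*

*Proof.* Let $\psi$ be the necessity measure for deletion. Draw $(m_1,m_2)$ from $\psi/\alpha$, let $i$ be the deleted location, and draw $x_0$ given $m_1$.

Pasting a fresh motif patch at $i$ gives an input with the conditional law given $m_1$. Pasting a fresh background patch gives the conditional law given $m_2$. The two labels differ, so either error of the test is an error of $\hat f$. Both marginals of $\psi/\alpha$ are at most $1/\alpha$ times the law of $m$, so $\mathbb E[\epsilon_0+\epsilon_1]\le2\epsilon/\alpha$. By Markov's inequality, the test meets the stated bound with probability at least $1/2$.

The law of $x_0$ is at most $1/\alpha$ times the input law. An ordinary example therefore has a suitable site with probability at least $\alpha/2$. Finally, $(1-\alpha/2)^{3/\alpha}<1/4$. ∎

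Fix a test $T$ and a motif at the origin. Its patch is the view of the candidate $R_0=[-s,s]^l$. A candidate $R$ *touches* the motif if $A(R)$ meets the patch. Such an $R$ lies inside the reach. Hence there are at most $Z^2$ touching candidates, and none touches another motif.

For a touching $R$, let $H(R)$ be the smallest box containing $R$ and $R_0$. Then
$$A(H(R))=A(R)\cap p(0)\ne\emptyset ,$$
so $H(R)$ is also a candidate. Call the motif *regular* if, for every touching $R$ and every $v<v_{\max}$,
$$R\text{ passes level }v\quad\Longrightarrow\quad H(R)\text{ passes level }v+1 .$$

**Lemma 8.** *Given the motif pattern and the patch, the motif is regular with probability at least $1-1/Z$ over the background and the batches.*

*Proof.* Fix $R$ and $v$. Let $V$ be the probability that a fresh background patch completes $H(R)$.

The pixels in $A(R)\setminus p(0)$ are independent background. For a fixed position, pasting $x[A(R)]$ into a stored patch therefore has the same law as pasting only $x[A(H(R))]$. The test accepts the result with probability at most $V$. There are at most $Z$ positions and at most $2M^v$ patches in batches $0,\dots,v$. So $R$ passes level $v$ with probability at most $2ZM^vV$.

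Independently of this event, batch $v+1$ fails to complete $H(R)$ with probability at most $e^{-M^{v+1}V}$. The implication thus fails with probability at most
$$2ZM^v\,Ve^{-M^{v+1}V}\le Z/M .$$
A union bound over at most $Z^2v_{\max}$ pairs $(R,v)$ gives $1/Z$. ∎

**Lemma 9.** *For a regular motif, the number of touching winners, averaged over $u\in\{0,\dots,K\}$, is at most $16^l(2l+1)(K+1)^{l-1}$.*

*Proof.* Let $R$ be a touching winner for $u$, with class $k$ and midpoint $j$. Write $H=H(R)$. By regularity, $H$ passes level $u+|k|+1$.

The class of $H$ is at least $k$ in every coordinate. If it differed from $k$, then $H$ would be $u$-valid, contain $j$ and precede $R$, contradicting that $R$ wins. So $H$ has class $k$. We record three facts.

1. $H$ is $u'$-valid for every $u'>u$.
2. $|j_t|<w2^{k_t+1}$ for every $t$, because $H$ contains both $0$ and $j$.
3. $R$ contains every site $j'$ with $|j'_t-j_t|<w2^{k_t-1}$ for all $t$, because its sides are at least $w2^{k_t}$.

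*Winners of one class.* Fix $k$ and $u$. In each coordinate, cover the range in fact 2 by eight half-open intervals of length $w2^{k_t-1}$. By fact 3, two winners with midpoints in the same product of intervals would contain each other's midpoints. Each would then precede the other, which is impossible. So there are at most $8^l$ touching winners for each pair $(k,u)$.

*Winners of different classes.* Fix a closed orthant. Let $S$ be the set of pairs $(k,u)$ that have a touching winner with midpoint in this orthant. We claim that $S$ meets each line in direction $(-2,\dots,-2,1)$ at most once.

Suppose otherwise. Take winners $R$ and $R'$, with midpoints $j$ and $j'$, for pairs $(k,u)$ and $(k',u')$ with $u'>u$ and $k'\le k-2\cdot\mathbf 1$. Fact 2 gives $|j'_t|<w2^{k_t-1}$.

Both midpoints lie in the same orthant. So each $j'_t$ either lies between $0$ and $j_t$, or is at distance less than $w2^{k_t-1}$ from $j_t$. Since $H(R)$ contains $0$ and $R$, fact 3 shows that $j'\in H(R)$. By fact 1, $H(R)$ is $u'$-valid, and it precedes $R'$. Thus $R'$ does not win, which proves the claim.

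The first point of such a line in $\{0,\dots,K\}^{l+1}$ has $u=0$ or some $k_t\ge K-1$. Hence $|S|\le(2l+1)(K+1)^l$. Multiply by $2^l$ orthants and $8^l$ winners per pair, and divide by the $K+1$ values of $u$. ∎

### C.2 Main Proof

Fix a test given by Lemma 7. It is independent of $u$ and of the batches. Put $Q_0=2Z^3M^{v_{\max}}$ and $Q=32Q_0=(2r)^{O(\log L)}$. Each site lies in at most $Z^2$ candidates. Each candidate is tried in at most $2M^{v_{\max}}$ stored patches, at no more than $Z$ positions each. So the layer calls $\hat f$ at most $Q_0$ times per site.

**Background activations.** Call a candidate *stray* if it meets $I$, touches no motif, and passes level $v_{\max}$. When a candidate touches no motif, every patch submitted to $T$ on its behalf has the background law. The expected number of stray candidates is therefore at most $Q_0|I|\epsilon_0$.

**Clean outputs.** Suppose that there is no stray candidate and that $T$ accepts every motif patch in the input. Then every activation lies in a reach.

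For each motif, $R_0$ passes level 0 and so is $u$-valid. Let $R$ be the first $u$-valid candidate that touches the motif. Its midpoint lies in the reach. Any other $u$-valid candidate containing this midpoint is not stray, and it cannot touch a different motif because reaches are disjoint. It therefore touches the same motif and comes after $R$. Thus $R$ wins, and the output is clean.

Averaging over $u$ and the batches gives
$$\mathbb E\,P[\hat g(x)\text{ is not clean}]\le Q_0|I|\epsilon_0+\#^*\epsilon_1\le4Q_0|I|\epsilon/\alpha .$$

**Number of activations.** Each activation is the midpoint of exactly one winner, which is either stray or touches a motif. An irregular motif has at most $Z$ touching winners. Lemmas 8 and 9 give
$$\mathbb E\,\#(\hat g)\le\big(16^l(2l+1)(K+1)^{l-1}+1\big)\#^*+4Q_0|I|\epsilon/\alpha .$$

By Markov's inequality, with probability at least $3/4$ both quantities are at most eight times these bounds. Together with Lemma 7, the algorithm succeeds with probability at least $9/16>1/2$. ∎
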